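\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\STr}{STr}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[Lower bounds from the invariant Wetterich flow]{Lower bounds on the effective action from the invariant Wetterich flow of multi-matrix models and from the local potential approximation}
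\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For multi-matrix models, Wetterich's equation is made computable in terms of $\mathrm U(N)$-invariants by splitting the regulator off the supertraces of the powers of the Hessian. We ask where the split flow ends. Fix the matrix size, a monotone regulator, and an interaction that is continuous, bounded below and of polynomial growth. We construct a viscosity solution of the resummed, untruncated flow by a variational formula on Wiener space, in which the regulator enters only through an ordering. This solution dominates all continuous solutions of polynomial growth, and its endpoint never exceeds the exact effective action. The inequality is strict at every field configuration, unless the regulator is the same for all matrix entries or the interaction is at most quadratic. For the weakly coupled quartic one-matrix model with P\'erez-S\'anchez's regulator, the gap is of order $N^2$.

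Under the same hypotheses, the formula solves the local potential approximation of scalar field theories on finite periodic lattices. Every regulator then gives a lower bound on the full effective action. Litim's regulator gives the best of these bounds, and is the only one to do so unless the potential is at most quadratic.
\end{abstract}

\maketitle

\section{Introduction and motivation}

As the infrared regulator $R_t$ is removed, Wetterich's equation \cite{Wet}
\[
\partial_t\Gamma_t=\frac12\STr\Big(\frac{\partial_tR_t}{\Hess\Gamma_t+R_t}\Big)
\]
carries the bare action to the effective action. In a model of $n$ Hermitian $N\times N$ matrices, the regulator weights the matrix entries and so breaks the $\mathrm U(N)$-symmetry. To stay among invariant operators \cite{EK,PS1}, one replaces the right hand side by a series of the form
\begin{equation}\label{split}
\frac12\sum_{j\geq0}(-1)^j\,\bar h_j\,\STr\big\{(\Hess\Gamma_t^{\Int})^{\star j}\big\},
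\end{equation}
in which only the numbers $\bar h_j$ depend on the regulator. P\'erez-S\'anchez \cite{PS2} takes this splitting as a hypothesis and shows that the one-loop structure then determines the product $\star$.

Our question is what the split equation computes. Suppose that one sums the series, keeps all multi-trace operators, and runs the flow until the regulator is gone. \emph{How does the result compare with the true effective action?}

The error turns out to have a sign, at all couplings and without any convexity. At fixed matrix size, for an interaction that is continuous, bounded below and of polynomial growth, and for a monotone regulator $R$, we construct a solution whose endpoint $u_1^R$ satisfies
\begin{equation}\label{introM}
u_1^{\mathrm{sharp}}(\mathbb X)\leq u^R_1(\mathbb X)\leq\Gamma^{\Int}(\mathbb X)\qquad\text{for all fields }\mathbb X .
\end{equation}
Here $\Gamma^{\Int}$ is the interaction part of the exact effective action, and the sharp regulator releases one matrix entry at a time. We also determine when the second inequality is an equality.

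The split flow has the same form as the local potential approximation (LPA) of a scalar field theory. Under the same hypotheses, on a finite periodic lattice $\Lambda$, we prove
\begin{equation}\label{introL}
\sum_{\sigma\in\Lambda}u_1^R(\phi_\sigma)\leq\sum_{\sigma\in\Lambda}u_1^{\Lit}(\phi_\sigma)\leq\Gamma^{\Int}(\phi)\qquad\text{for all fields }\phi,
\end{equation}
where $\Lit$ is Litim's regulator $(k^2-p^2)_+$.

The mechanism is simple. During the flow, the regulated propagators sweep out a region that does not depend on $R$. The solution is the value of a minimization problem over functionals of a white noise on this region. In the cost, a finite set of points is weighted by the inverse propagator at the point that was swept first. Litim's regulator sweeps in order of increasing propagator, and so maximizes all the weights at once.

\subsection{On the choice of the regulator}
Litim \cite{Lit1} obtained his regulator from a criterion on the gap of the inverse propagator. He found numerically that it is extremal for the exponent $\nu$ in the LPA \cite{Lit2}. Pawlowski \cite{Paw} recovered it from a functional optimization criterion. The authors of \cite{PSSW} measure how approximate flows fail to close along loops of regulators, and propose to minimize the length of the trajectory; see also \cite{ZSB}. These criteria concern the stability of the flow, and they give no inequality between its endpoint and the exact effective action.

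The LPA is known to become exact in certain limits, hierarchical \cite{Fel} or tropical \cite{Ben}. For matrix models, the error caused by projecting onto invariants is discussed in \cite[Sec.~1.1]{PS1}. We know of no earlier form of \eqref{introM} or \eqref{introL}. The closest results in spirit are Kadanoff's variational bounds in real-space renormalization \cite{Kad} and Guerra's bound for spin glasses \cite{Gue}.

\subsection{The origin of the probabilistic tools}
Control formulas for \emph{exact} Gaussian integrals are due to Bou\'e and Dupuis \cite{BD}. See \cite{Leh} for the optimal (F\"ollmer) drift, and \cite{BG,BBD} for their use in renormalization. When all modes have the same propagator and regulator, our cost is a version of the martingale expression for relative entropy used in \cite{EM}.

For Litim's regulator, the Legendre equivalence with the LPA of Polchinski's equation is due to Morris \cite{Mor}. The latter is an equation of Parisi type, whose control representation appears in \cite{AC}. Lemma~\ref{lem:Litim} reproves these facts in the generality we need. What we add is the formula for an arbitrary regulator, the comparison between regulators with its equality case, and the comparison with the exact theory.

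Section~\ref{sec:statements} contains the precise statements and Section~\ref{sec:proof} the proofs. Appendix~\ref{app} records the standard facts on Bellman equations that we use.

\section{Terminology and main statements}\label{sec:statements}

\subsection{Regulators and the split flow}
We fix the following data.
\begin{itemize}\setlength\itemsep{.4em}
\item $\cH$ is a finite-dimensional Euclidean space. Tensors over $\cH$ carry the Hilbert--Schmidt norm.

\item The \emph{interaction} $V:\cH\to\mathbb R$ is \emph{stable}, meaning continuous, bounded below and of polynomial growth. It is \emph{coercive} if moreover $K^{-1}|x|^d-K\leq V(x)\leq K(1+|x|^d)$ for some $K>0$ and $d\geq2$. It is \emph{quadratic} if it is a polynomial of degree at most two.

\item $\cP$ is a finite set of $m$ \emph{modes}, with bare propagators $C(p)>0$. We put $L=\max_pC(p)$.

\item A \emph{regulator} $R$ is given by the regulated propagators $c_t(p)=(C(p)^{-1}+r_t(p))^{-1}$, for $0\leq t\leq1$. We require $t\mapsto c_t(p)$ to be nondecreasing and $C^1$, with $c_0(p)=0$ and $c_1(p)=C(p)$. Time thus runs towards the infrared. Piecewise $C^1$ regulators are included, since a change of time removes their corners.

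\item \emph{Litim's regulator} is $r_t(p)=(k^2-C(p)^{-1})_+$, with any parametrization $k=k(t)$. Equivalently,
\[
c_t(p)=\min\{C(p),\max_qc_t(q)\}\qquad\text{for all }t,p.
\]
When $C\equiv1$, this says that $R$ is \emph{scalar}, that is, independent of $p$.

\item When $C\equiv1$, the \emph{sharp regulator} raises the $c_t(p)$ from $0$ to $1$ one after another.
\end{itemize}

\begin{definition}
The \emph{split flow} is the equation
\begin{equation}\label{flow}
\partial_tu=F(t,\nabla^2u),\quad u_0=V,\qquad
F(t,H)=\frac1{2m}\sum_{p:\ \dot c_t(p)>0}\dot c_t(p)\,\Tr\frac{H}{1+c_t(p)H}.
\end{equation}
We set $F=-\infty$ if one of the denominators in the sum is not positive definite.
\end{definition}

Viscosity solutions are understood in the usual semicontinuous sense, recalled in Appendix~\ref{app}. A \emph{smooth solution} is a continuous function $f$ on $[0,1]\times\cH$ with $f_0=V$ such that, on $(0,1]\times\cH$, its $x$-derivatives up to order three are continuous, all $1+c_t(p)\nabla^2f$ are positive definite, and \eqref{flow} holds pointwise.

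We shall compare with the exact theory. For a centred Gaussian field $\xi$ of covariance $C$ and a total interaction $\mathcal V$, the effective action is
\[
\Gamma(\phi)=\sup_J\big\{\langle J,\phi\rangle-\log\E\,e^{-\mathcal V(\xi)+\langle J,\xi\rangle}\big\}.
\]
Shifting $\xi$ by $\phi$ and $J$ by $C^{-1}\phi$ gives its interaction part:
\begin{equation}\label{Gamma}
\Gamma^{\Int}(\phi):=\Gamma(\phi)-\tfrac12\langle\phi,C^{-1}\phi\rangle
=\sup_J\big\{-\log\E\,e^{-\mathcal V(\phi+\xi)+\langle J,\xi\rangle}\big\}.
\end{equation}

\begin{example}[Multi-matrix models]\label{ex:matrix}
Let $\cH=\cH_N^n$ be the space of $n$-tuples of Hermitian matrices, with inner product $N\sum_a\Tr_N(X_aX'_a)$. The bare action is $\frac12|\mathbb X|^2+V(\mathbb X)$, so $\mathcal V=V$ and $C\equiv1$. For instance, $V$ may be any real multi-trace polynomial that is bounded below. The modes are the $m=N^2$ pairs of matrix indices.

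The algebra of functional renormalization of \cite{PS2} acts on $K\in M_N(\mathbb C)$ by
\[
(U\otimes Q)K=QKU,\qquad(U\boxtimes Q)K=U\Tr_N(QK).
\]
Under this action $\star$ is composition, $\STr$ is the operator trace, and $N^{-1}\Hess$ is $\nabla^2$. Absorb the factor $N$ into the normalization of the fields. The coefficients of \cite[Sec.~2.3]{PS2}, before sums are replaced by integrals, are $\bar h_j=\frac1m\sum_p\dot r_t(p)c_t(p)^{j+1}$. Since $\dot r=-\dot c/c^2$, the terms $j\geq1$ of \eqref{split} sum to $F$. The term $j=0$ does not depend on the field, and dropping it amounts to normalizing the Gaussian measure, as in \eqref{Gamma}.

The regulator of \cite[App.~A]{PS2}, with $Z=1$ and at the scale $t^{-1/2}$, is
\begin{equation}\label{PSreg}
c_t(i,j)=\min\{1,\,t(i^2+j^2)\},\qquad1\leq i,j\leq N.
\end{equation}
It is not scalar for $N\geq2$. Note that we hold the matrix size fixed, whereas \cite{PS1,PS2} go on to identify it with the running scale in order to look for fixed points.
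\end{example}

\begin{example}[The local potential approximation]\label{ex:LPA}
Let $\Lambda$ be a finite abelian group and let $\mathcal V(\phi)=\sum_{\sigma\in\Lambda}V(\phi_\sigma)$ for $\phi\in\cH^\Lambda$. The covariance is $C\otimes1_{\cH}$, where $C$ is a real, positive definite, translation invariant matrix. The modes are the $m=|\Lambda|$ momenta, and the $C(p)$ are the eigenvalues of $C$.

Insert $\Gamma_t=\frac12\langle\phi,C^{-1}\phi\rangle+\sum_\sigma u_t(\phi_\sigma)$ into Wetterich's equation and evaluate at constant fields. With the same normalization as before, the result is \eqref{flow}.
\end{example}

\subsection{The regulator as an ordering}
Consider the region
\[
A=\{(p,c):p\in\cP,\ 0<c<C(p)\},\qquad\lambda=\frac1m\sum_p\delta_p\otimes\dd c .
\]
A point $z=(p,c)$ has \emph{level} $c(z)=c$ and \emph{sweeping time} $\theta(z)=\min\{t:c_t(p)\geq c\}$. Put $A_t=\{\theta\leq t\}$. Because $c_t(p)$ is continuous in $t$, each $\theta(p,\cdot)$ is strictly increasing.

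Let $B$ be an $\cH$-valued white noise on $(A,\lambda)$. Let $\zeta$ range over the nonempty finite subsets of $A$, with the measure $\dd\zeta=\sum_{j\geq1}\lambda^{\otimes j}/j!$. Almost every $\zeta$ has distinct levels and distinct sweeping times, and we list its points by level. By the Wiener chaos expansion \cite[Ch.~1]{Nua}, a centred square integrable $\cH$-valued functional $Y$ of $B$ is described by a kernel $\widehat Y(\zeta)\in\cH^{\otimes(|\zeta|+1)}$, normalized so that
\[
\E|Y|^2=\int|\widehat Y(\zeta)|^2\,\dd\zeta .
\]

\begin{definition}
Let $c^R(\zeta)$ be the level of the point of $\zeta$ that is swept first. Define
\begin{equation}\label{formula}
\cE^R(Y)=\frac12\int\frac{|\widehat Y(\zeta)|^2}{c^R(\zeta)}\,\dd\zeta,\qquad
u^R_t(x)=\inf_Y\Big\{\E\,V\big(x+B(A_t)+Y\big)+\cE^R(Y)\Big\}.
\end{equation}
The infimum runs over the centred functionals $Y$ of the noise on $A_t$ that have finite moments of all orders.
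\end{definition}

The function $u_t^R$ inherits every orthogonal symmetry of $V$. In particular, it is $\mathrm U(N)$-invariant for multi-trace interactions.

\subsection{The main results}
In all four theorems, $V$ is stable and $R$ is any regulator in the above sense.

\begin{theorem}[Solution]\label{thm:solution}\leavevmode
\begin{enumerate}
\item[(a)] The function $u^R$ is a viscosity solution of \eqref{flow}. It is bounded below and of polynomial growth, and $u_t^R\to V$ locally uniformly as $t\to0$.
\item[(b)] Every continuous viscosity solution $f$ of polynomial growth with $f_0=V$ satisfies $f\leq u^R$.
\item[(c)] If $V$ is coercive, then every smooth solution that is bounded below and of polynomial growth equals $u^R$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Order]\label{thm:order}
If $R$ is Litim's regulator or $V$ is quadratic, then $u_1^R=u_1^{\Lit}$. In all other cases,
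\[
u_1^R(x)<u_1^{\Lit}(x)\qquad\text{for every }x\in\cH .
\]
\end{theorem}

\begin{theorem}[Matrix models]\label{thm:matrix}
In the setting of Example~\ref{ex:matrix},
\[
u_1^{\mathrm{sharp}}\leq u_1^R\leq\Gamma^{\Int}.
\]
The second inequality is an equality if $R$ is scalar or $V$ is quadratic. Otherwise it is strict at every $\mathbb X\in\cH_N^n$.
\end{theorem}

\begin{theorem}[Lattice theories]\label{thm:lattice}
In the setting of Example~\ref{ex:LPA}, the inequalities \eqref{introL} hold for every $\phi\in\cH^\Lambda$, constant or not.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:solution}(b), the endpoint of any continuous solution of polynomial growth is also a lower bound on $\Gamma^{\Int}$. Since $\inf\Gamma=-\log\E\,e^{-\mathcal V(\xi)}$, each regulator gives a lower bound on the free energy as well. Of two regulators, the one with the larger endpoint is the more accurate, and this can be decided without knowing the exact answer.
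\end{remark}

\section{The proof of the main statements}\label{sec:proof}

All stochastic processes below run against the flow, so their parameter decreases towards $0$.

\subsection{The formula solves the flow}
Fix $t$, and reveal the noise on $A_t$ in order of decreasing sweeping time. By martingale representation, every centred square integrable $Y$ is an It\^o integral
\[
Y=\int_{A_t}\alpha(z)\,B(\dd z),\qquad\alpha(z)\in\operatorname{End}\cH,
\]
where $\alpha(z)$ depends on the noise at points swept later than $z$. The chaos kernel of $\alpha(z)$ at a possibly empty set $\zeta$ is $\widehat Y(\{z\}\cup\zeta)$ if $z$ is swept before all points of $\zeta$, and zero otherwise. Almost every finite set has exactly one first point. Writing $\alpha(z)=c(z)\beta(z)$, we therefore get
\begin{equation}\label{control}
\cE^R(Y)=\frac12\,\E\int_{A_t}c\,|\beta|^2\,\dd\lambda,\qquad
B(A_t)+Y=\int_{A_t}(1+c\beta)\,\dd B .
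\end{equation}
So \eqref{formula} is a problem of volatility control. Let $u^\kappa$ be its value under the constraint $|\beta|\leq\kappa$. Bounded controls produce variables $Y$ with all moments, so $u^\kappa\geq u^R$.

\begin{lemma}\label{lem:trunc}
Suppose that $|V(x)|\leq K(1+|x|^d)$ with $d\geq2$. For every centred functional $Y\in L^d$ of the noise on $A_t$,
\[
\inf_\kappa u_t^\kappa(x)\leq\E\,V(x+B(A_t)+Y)+\cE^R(Y).
\]
In particular, $u^\kappa\downarrow u^R$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
Let $Y^\kappa$ correspond to the control $\beta\,1_{\{|\beta|\leq\kappa\}}$. Then $\cE^R(Y^\kappa)\leq\cE^R(Y)$. By the Burkholder--Davis--Gundy inequalities, $(\int|\alpha|^2\dd\lambda)^{1/2}\in L^d$. The same inequalities and dominated convergence give $Y^\kappa\to Y$ in $L^d$. Hence the expectations of $V$ converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solution}]
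(a) The Hamiltonian of the constrained problem is
\[
F^\kappa(t,H)=\frac1{2m}\sum_p\dot c_t(p)\min_{|\beta|\leq\kappa}\Big\{\Tr\big[(1+c_t(p)\beta)^{\mathsf T}H(1+c_t(p)\beta)\big]+c_t(p)|\beta|^2\Big\}.
\]
With $c=c_t(p)$, the expression in braces equals
\[
\Tr H+2c\Tr(H\beta)+c\Tr\big[\beta^{\mathsf T}(1+cH)\beta\big].
\]
If $1+cH>0$, its unconstrained minimum is $\Tr[H(1+cH)^{-1}]$, attained at
\begin{equation}\label{feedback}
\beta=-H(1+cH)^{-1}.
\end{equation}
Otherwise it is unbounded below. Thus $F^\kappa\downarrow F$. By Lemma~\ref{lem:trunc} and facts (A1) and (A3) of the appendix, $u^R$ is a viscosity solution of \eqref{flow}.

Taking $Y=0$ gives $\inf V\leq u_t^R(x)\leq\E\,V(x+B(A_t))$, and with it the growth bounds. For any $\varepsilon>0$ and $t$ so small that $\max_pc_t(p)\leq\varepsilon$, we have $\cE^R(Y)\geq\E|Y|^2/2\varepsilon$. Hence
\[
u_t^R(x)\geq\E\,V_\varepsilon(x+B(A_t)),\qquad V_\varepsilon(x)=\inf_y\{V(x+y)+|y|^2/2\varepsilon\}.
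\]
As $V_\varepsilon\to V$ locally uniformly, the two bounds give the initial condition.

(b) Since $F\leq F^\kappa$, the function $f$ is a subsolution of the equation with Hamiltonian $F^\kappa$. By (A2), $f\leq u^\kappa$ for every $\kappa$.

(c) Let $f$ be such a solution. By (b), it suffices to show that $f_t(x)\geq u_t^R(x)$. Start a process $X_s$ at $X_t=x$, and drive it with the feedback \eqref{feedback}, where $H=\nabla^2f_s(X_s)$. The coefficients are locally Lipschitz, so there is a strong solution up to explosion. Stop it at the time $\tau_j$ when $|X_s|$ reaches $j$ or $s$ reaches $1/j$. It\^o's formula and \eqref{flow} give
\[
f_t(x)=\E\Big[f_{\tau_j}(X_{\tau_j})+\frac12\int_{\{\tau_j<\theta\leq t\}}c\,|\beta|^2\,\dd\lambda\Big].
\]
As $f$ is bounded below and $|\alpha|^2\leq Lc|\beta|^2$, the stopped martingales $X$ are bounded in $L^2$, uniformly in $j$. So there is no explosion, and $X_s$ converges as $s\to0$ to $X_0=x+B(A_t)+Y$, with $Y$ centred. Fatou's lemma gives $f_t(x)\geq\E\,V(X_0)+\cE^R(Y)$. By coercivity $Y\in L^d$, and Lemma~\ref{lem:trunc} finishes the proof.
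\end{proof}

\subsection{The minimizer for Litim's regulator}
For Litim's regulator, $c^R(\zeta)$ is the lowest level $c_{\min}(\zeta)$ occurring in $\zeta$. Let $\cG_c$ be the $\sigma$-field of the noise at levels above $c$, and let $B_c=B(\{z:c(z)>c\})$. Thus $B_L=0$ and $B_0=B(A)$. The bracket of $B_c$ has density
\[
w(c)=\tfrac1m\#\{p:C(p)\geq c\}.
\]
A \emph{drift} is a $\cG$-progressive process $v$ with $\E\int_0^L|v_c|^2\dd c<\infty$.

\begin{lemma}\label{lem:drift}
Let $Y$ be centred and $h\in\cH$. Every drift with $\int_0^Lv_c\,\dd c=h+Y$ satisfies
\[
\frac12\,\E\int_0^L|v_c|^2\,\dd c\geq\frac{|h|^2}{2L}+\cE^{\Lit}(Y).
\]
If the right hand side is finite, equality holds for exactly one drift, given for almost every $c$ by
\begin{equation}\label{optdrift}
\E v_c=\frac hL,\qquad\widehat v_c(\zeta)=\frac{\widehat Y(\zeta)}{c_{\min}(\zeta)}\,1_{\{c<c_{\min}(\zeta)\}}.
\end{equation}
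\end{lemma}

\begin{proof}
Adaptedness means that $\widehat v_c(\zeta)=0$ for $c>c_{\min}(\zeta)$. The constraints are therefore $\int_0^L\E v_c\,\dd c=h$ and $\int_0^{c_{\min}(\zeta)}\widehat v_c(\zeta)\,\dd c=\widehat Y(\zeta)$. Apply the Cauchy--Schwarz inequality to each of them.
\end{proof}

Let $b_1<\dots<b_\nu=L$ be the distinct values of $C$, and put $b_0=0$. On $(b_{j-1},b_j]$ the function $w$ has a constant value $w_j$, and $1=w_1>\dots>w_\nu>0$. With $\gamma$ a standard Gaussian vector in $\cH$, define $W_0=V$ and
\begin{equation}\label{recursion}
W_c(y)=-w_j\log\E\exp\Big[-\frac1{w_j}W_{b_{j-1}}\Big(y+\sqrt{w_j(c-b_{j-1})}\,\gamma\Big)\Big],\qquad b_{j-1}<c\leq b_j .
\end{equation}
Each step applies the heat semigroup to a bounded positive function. So $W\geq\inf V$, the function $W$ is continuous on $[0,L]\times\cH$, and all its $y$-derivatives are continuous on $(0,L]\times\cH$. Away from the $b_j$,
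\begin{equation}\label{Parisi}
\partial_cW=\tfrac12w(c)\Delta W-\tfrac12|\nabla W|^2 .
\end{equation}

\begin{lemma}\label{lem:Litim}
For every $x\in\cH$,
\begin{equation}\label{Legendre}
u_1^{\Lit}(x)=\max_y\Big\{W_L(y)-\frac{|x-y|^2}{2L}\Big\}.
\end{equation}
Moreover, there is $y$ such that the strong solution of
\begin{equation}\label{SDE}
X_c=y+B_c+\int_c^Lv_s\,\dd s,\qquad v_s=-\nabla W_s(X_s),
\end{equation}
has the following properties.
\begin{enumerate}
\item[(i)] The infimum defining $u_1^{\Lit}(x)$ is attained at $Y^*=X_0-x-B_0$.
\item[(ii)] The drift $v$ is given by \eqref{optdrift}, with $Y=Y^*$ and $h=x-y$.
\item[(iii)] For $s<c$, the law of $X_s$ given $\cG_c$ is equivalent to Lebesgue measure.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=u_1^{\Lit}$. Take first an arbitrary drift $v$ and put $X_c=y+B_c+\int_c^Lv_s\dd s$. By \eqref{Parisi} and It\^o's formula,
\begin{equation}\label{locmart}
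W_c(X_c)+\frac12\int_c^L|v_s|^2\,\dd s-\frac12\int_c^L|v_s+\nabla W_s(X_s)|^2\,\dd s
\end{equation}
is a local martingale. If $V$ is bounded, then so is $W$, and we obtain
\[
W_L(y)\leq\E\,V(X_0)+\tfrac12\,\E\int_0^L|v_s|^2\dd s .
\]
The general case follows by applying this to $\min(V,M)$ and letting $M\to\infty$. With Lemma~\ref{lem:drift}, this yields
\begin{equation}\label{oneside}
W_L(y)\leq u(x)+\frac{|x-y|^2}{2L}\qquad\text{for all }x,y.
\end{equation}

Now fix $y$ and consider \eqref{SDE}. Its drift is locally Lipschitz for $c>0$, so pathwise uniqueness holds. By Girsanov's theorem, a weak solution is obtained by weighting the law of $(y+B_c)_c$ with the density
\[
\prod_{j=1}^\nu\exp\frac{W_{b_j}(X_{b_j})-W_{b_{j-1}}(X_{b_{j-1}})}{w_j},
\]
which has mean one by \eqref{recursion}. Hence the strong solution exists, extends continuously to $c=0$, and has this law. The density is positive, which together with the Markov property gives (iii). It is also bounded, since $W$ is bounded below and the coefficient $1/w_j-1/w_{j+1}$ of $W_{b_j}(X_{b_j})$ is negative for $0<j<\nu$. So $X_0$ has all moments.

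Put $x(y)=\E X_0$ and $Y^*=X_0-x(y)-B_0$. The last integral in \eqref{locmart} now vanishes. Fatou's lemma and Lemma~\ref{lem:drift} give
\begin{align*}
W_L(y)&\geq\E\,V(X_0)+\frac12\,\E\int_0^L|v_s|^2\,\dd s\\
&\geq\E\,V(X_0)+\cE^{\Lit}(Y^*)+\frac{|x(y)-y|^2}{2L}\ \geq\ u(x(y))+\frac{|x(y)-y|^2}{2L}.
\end{align*}
By \eqref{oneside}, all of these are equalities. This proves \eqref{Legendre}, (i) and (ii) at the point $x=x(y)$.

It remains to see that every $x$ is of this form. Since $y$ attains the maximum in \eqref{Legendre} for $x(y)$, we have $x(y)=\nabla\Psi(y)$, where $\Psi(y)=\frac12|y|^2-LW_L(y)$. By \eqref{oneside},
\[
\Psi(y)\geq\langle x,y\rangle-\tfrac12|x|^2-Lu(x)\qquad\text{for all }x.
\]
As $u$ is locally bounded, $\Psi$ is superlinear. Thus $\Psi-\langle x,\cdot\rangle$ has a minimum for each $x$, and $\nabla\Psi$ is onto.
\end{proof}

\subsection{Comparing regulators}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
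At $t=1$, the regulator enters \eqref{formula} only through $c^R$. Since $c^R\geq c_{\min}$, we have $\cE^R\leq\cE^{\Lit}$ and hence $u_1^R\leq u_1^{\Lit}$.

A stable quadratic $V$ has a positive semidefinite Hessian. Projecting $Y$ onto the first chaos then increases neither term in \eqref{formula}. On one-point sets $c^R$ does not depend on $R$, so $u_1^R=u_1^{\Lit}$.

Suppose now that $R$ is not Litim's regulator and that $u_1^R(x)=u_1^{\Lit}(x)$ for some $x$. We show that $V$ is quadratic. Take $X$, $v$ and $Y^*$ from Lemma~\ref{lem:Litim}.

\medskip\noindent\textsc{Step I:} \emph{Part of the kernel vanishes.}
Using $Y^*$ as a competitor for $R$ gives $\cE^R(Y^*)=\cE^{\Lit}(Y^*)<\infty$. So $\widehat{Y^*}=0$ almost everywhere on $\{c^R>c_{\min}\}$.

As $R$ is not Litim's regulator, there are a time $t$ and modes $p,q$ with
\[
a:=c_t(q)<a':=\min\{c_t(p),C(q)\}.
\]
Take levels $s_1<\dots<s_j<L$ with $j\geq2$ and $a<s_1<s_2<a'$. Put the first on the mode $q$, the second on $p$, and the others on a mode with $C=L$. Then $\theta(p,s_2)\leq t<\theta(q,s_1)$, so this set has $c^R>c_{\min}$.

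Now $Y^*$ is a functional of the process $(B_c)$, so its kernel depends only on the levels of the points and not on their modes. Consequently $\widehat{Y^*}(\zeta)=0$ for almost every $\zeta$ whose two lowest levels lie in $(a,a')$.

\medskip\noindent\textsc{Step II:} \emph{Some $W_s$ is quadratic.}
By \eqref{optdrift} and Step~I, for almost every $c\in(a,a')$ the kernel of $v_c$ is supported on sets with at most one point below the level $a'$. On $\{c_{\min}>c\}$ this kernel does not depend on $c$. Therefore
\[
v_c=\bar v+\int_c^{a'}\eta_s\,\dd B_s ,
\]
where $\bar v$ and the operators $\eta_s$ are $\cG_{a'}$-measurable and do not depend on $c$. By continuity this holds for all $c\in(a,a')$.

On the other hand, It\^o's formula shows that the martingale part of $v_c=-\nabla W_c(X_c)$ has integrand $-\nabla^2W_s(X_s)$. Hence $\nabla^2W_s(X_s)$ is $\cG_{a'}$-measurable for almost every $s\in(a,a')$. Fix such an $s$. By Lemma~\ref{lem:Litim}(iii), the continuous function $\nabla^2W_s$ is constant.

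\medskip\noindent\textsc{Step III:} \emph{Descent to $V$.}
Let $\psi>0$ be bounded and continuous, let $\delta>0$, and suppose that $y\mapsto\log\E\,\psi(y+\sqrt\delta\,\gamma)$ is quadratic. Then the Laplace transform of the finite measure $\psi(y)e^{-|y|^2/2\delta}\dd y$ is the exponential of a quadratic function. This measure is thus a multiple of a Gaussian, and $\log\psi$ is quadratic. Applying this to the finitely many steps of \eqref{recursion} below $s$ shows that $W_0=V$ is quadratic.
\end{proof}

\subsection{Comparing with the exact theory}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Here $C\equiv1$, so $L=1$ and $W_1(y)=-\log\E\,e^{-V(y+\gamma)}$. Completing the square in \eqref{Gamma} and using \eqref{Legendre},
\[
\Gamma^{\Int}(x)=\sup_J\big\{W_1(x+J)-\tfrac12|J|^2\big\}=u_1^{\Lit}(x).
\]
The upper bound and its equality case now follow from Theorem~\ref{thm:order}.

For the lower bound, label the modes $1,\dots,m$ in the order in which the sharp regulator releases them. For each level $c$, let $\pi_c$ be the permutation with
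\[
\theta(\pi_c(1),c)\leq\dots\leq\theta(\pi_c(m),c),
\]
where $\theta$ refers to $R$ and ties are broken by the label. The bijection $T(j,c)=(\pi_c(j),c)$ of $A$ preserves $\lambda$ and the levels. The function $\theta(T(j,c))$ is nondecreasing in $j$. It is strictly increasing in $c$, being an order statistic of strictly increasing functions.

Let $(j_0,s_0)$ be the lexicographically smallest point of $\zeta$, so that $s_0=c^{\mathrm{sharp}}(\zeta)$. A point $(j,s)\in\zeta$ with $s>s_0$ has $j\geq j_0$, and hence $\theta(T(j,s))>\theta(T(j_0,s_0))$. Therefore
\[
c^R(T\zeta)\leq c^{\mathrm{sharp}}(\zeta).
\]
Transporting the white noise by $T$ changes neither its law nor $B(A)$. So \eqref{formula} gives $u_1^R\geq u_1^{\mathrm{sharp}}$.
\end{proof}

For the lattice we use the Gaussian form of the geometric Brascamp--Lieb inequality \cite{Ball}, as given in \cite[Thm.~1]{CDP}. Let $(\xi_\sigma)$ be centred, jointly Gaussian vectors whose block covariance matrix satisfies $\Sigma\leq w^{-1}\operatorname{diag}(\Sigma_{\sigma\sigma})$. Then, for nonnegative measurable $\psi_\sigma$,
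\begin{equation}\label{BL}
\E\prod_\sigma\psi_\sigma(\xi_\sigma)\leq\prod_\sigma\big(\E\,\psi_\sigma(\xi_\sigma)^{1/w}\big)^w .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
The first inequality follows from Theorem~\ref{thm:order}. For the second, let $\Pi_j$ be the spectral projection of $C$ onto $[b_j,\infty)$. It is translation invariant, so all its diagonal entries equal $w_j$. Since $C=\sum_j(b_j-b_{j-1})\Pi_j$, we may write $\xi=\xi^1+\dots+\xi^\nu$, with independent summands of covariances $(b_j-b_{j-1})\Pi_j\otimes1_\cH$. As $\Pi_j\leq1$, inequality \eqref{BL} applies to $\xi^j$ with $w=w_j$.

Fix $\phi,J\in\cH^\Lambda$ and set
\[
W_c^\sigma(y)=W_c(\phi_\sigma+y+cJ_\sigma)-\langle J_\sigma,y\rangle-\tfrac c2|J_\sigma|^2 .
\]
Completing the square shows that $W^\sigma$ also satisfies the recursion \eqref{recursion}. Each $\xi^j_\sigma$ has covariance $w_j(b_j-b_{j-1})1_{\cH}$, so \eqref{BL} reads
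\[
\E\exp\Big[-\sum_\sigma W^\sigma_{b_{j-1}}(y_\sigma+\xi^j_\sigma)\Big]\leq\exp\Big[-\sum_\sigma W^\sigma_{b_j}(y_\sigma)\Big].
\]
Integrating out $\xi^1,\dots,\xi^\nu$ in this order, we find
\[
-\log\E\,e^{-\mathcal V(\phi+\xi)+\langle J,\xi\rangle}\geq\sum_\sigma\Big\{W_L(\phi_\sigma+LJ_\sigma)-\frac L2|J_\sigma|^2\Big\}.
\]
Take the supremum over $J$. By \eqref{Gamma} the left hand side becomes $\Gamma^{\Int}(\phi)$, and by \eqref{Legendre} the right hand side becomes $\sum_\sigma u_1^{\Lit}(\phi_\sigma)$.
\end{proof}

\subsection{The gap in terms of ribbon graphs}
Let $C\equiv1$, so that $\lambda$ is a probability measure and $\gamma=B(A)$ is a standard Gaussian vector. For independent points $z_i$ of law $\lambda$, put
\[
\omega_\ell=\ell\;\E\,c^R(\{z_1,\dots,z_{\ell-1}\}),\qquad\ell\geq2 .
\]
The minimum of $\ell-1$ uniform variables has mean $1/\ell$. So $1\leq\omega_\ell\leq\ell$, with $\omega_\ell=1$ when $\ell=2$ or $R$ is scalar. The next statement says that the split flow counts a graph with two vertices, joined by $\ell$ propagators, with weight $\omega_\ell$ instead of $1$.

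\begin{proposition}\label{prop:second}
Let $V$ be a convex polynomial that is bounded below. For the interaction $gV$ with $0\leq g\leq1$, and fixed $x$,
\[
u_1^R(x)=g\,\E V(x+\gamma)-\frac{g^2}2\sum_{\ell\geq2}\frac{\omega_\ell}{\ell!}\,\big|\E\nabla^\ell V(x+\gamma)\big|^2+\rho,\qquad0\leq\rho=O(g^3).
\]
\end{proposition}

\begin{proof}
Let $G$ be the centred part of $\nabla V(x+\gamma)$. On sets of size $\ell-1$, its kernel is the constant $\E\nabla^\ell V(x+\gamma)$. By convexity, the functional in \eqref{formula} is at least
\[
g\,\E V(x+\gamma)+g\,\E\langle G,Y\rangle+\cE^R(Y).
\]
This is minimal at $Y=-gZ$, where $\widehat Z=c^R\widehat G$, and its minimum is the stated expression without $\rho$. So $\rho\geq0$. The variable $Z$ lies in finitely many chaoses and so has all moments. Inserting $Y=-gZ$ into \eqref{formula} gives
\begin{equation}\label{rho}
\rho\leq g\,\E\big[V(x+\gamma-gZ)-V(x+\gamma)+g\langle\nabla V(x+\gamma),Z\rangle\big]=O(g^3).\qedhere
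\end{equation}
\end{proof}

\begin{example}[The gap survives at large $N$]
Take $n=1$, $V=\frac N4\Tr_NX^4$ and $x=0$. Then $\gamma$ is a normalized GUE matrix and $G=\gamma^3$. The term $\ell=3$ vanishes by parity. Of the $24$ ways to join two quartic vertices by four ribbons, $4$ have four faces and $20$ have two. Hence
\[
\frac1{4!}|\nabla^4V|^2=\frac{N^2}{16}\cdot\frac{4N^4+20N^2}{N^4}=\frac{N^2+5}4 .
\]

The remainder is uniform in $N$ and $R$. Indeed, the entries of the noise have nonnegative covariances, so each term in the Wick expansion of $\E\Tr_NZ^4$ is nonnegative. Each term can only grow when the kernel $c^R\in[0,1]$ is replaced by $1$, which turns $Z$ into $\gamma^3$. Thus $\E\Tr_NZ^4\leq\E\Tr_N\gamma^{12}=O(N)$, and H\"older's inequality in \eqref{rho} gives $\rho=O(g^3N^2)$.

Applying Proposition~\ref{prop:second} to $R$ and to the scalar regulator, we obtain, with an absolute implied constant,
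\[
\Gamma^{\Int}(0)-u_1^R(0)=\frac{g^2}8(\omega_4-1)(N^2+5)+O(g^3N^2).
\]

For the regulator \eqref{PSreg}, the point at level $c$ on the mode $(i,j)$ is swept at time $c/(i^2+j^2)$. Let $s_l,x_l,y_l$, for $l=1,2,3$, be independent and uniform on $[0,1]$, and let $I$ be the index that minimizes $s_l/(x_l^2+y_l^2)$. Then $\omega_4\to4\,\E s_I$ as $N\to\infty$. This limit exceeds $1$, because $s_I>\min_ls_l$ with positive probability. For all small $g>0$ and all large $N$, the gap therefore lies between two positive constants times $g^2N^2$. It is an error at the order of the planar free energy.
\end{example}

\section{Conclusion}
For stable interactions and monotone regulators, at fixed matrix size, the splitting that underlies the algebra of functional renormalization turns Wetterich's equation into a lower bound on the effective action. The bound is exact only for scalar regulators and Gaussian models. In the LPA on a finite periodic lattice, the same argument makes Litim's regulator optimal in a literal sense: for every stable potential and every field, its endpoint is the closest to the exact effective action.

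These statements concern endpoints of untruncated flows. They do not order polynomial truncations, fixed-point couplings or critical exponents. In particular, we have not proved the conjecture on $\nu$ in \cite{Lit2}. Nor have we shown that $u^R$ is smooth for every regulator.

\appendix
\section{On Bellman equations}\label{app}
Write $f^*$ and $f_*$ for the upper and lower semicontinuous envelopes of $f$. A locally bounded $f$ is a viscosity subsolution of $\partial_tf=F(t,\nabla^2f)$ on $(0,1)\times\cH$ if $\partial_t\varphi\leq F^*(t,\nabla^2\varphi)$ wherever a smooth $\varphi$ touches $f^*$ from above. It is a supersolution if $\partial_t\varphi\geq F_*(t,\nabla^2\varphi)$ wherever $\varphi$ touches $f_*$ from below. A solution is both. We use three standard facts.

\begin{itemize}\setlength\itemsep{.4em}
\item[(A1)] Consider a driftless diffusion with a compact control set, whose volatility and running cost are continuous functions of the time and the control only. Let the terminal cost be continuous and of polynomial growth. Then the value function is continuous, has polynomial growth, and is a viscosity solution of the Bellman equation \cite[Chs.~IV--V]{FS}.

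This applies to $u^\kappa$. The mode $p$ is driven by a standard Brownian motion with volatility $(\dot c_s(p)/m)^{1/2}(1+c_s(p)\beta)$. The increments of that motion at times when $\dot c_s(p)=0$ are independent of $B$. Conditioning on them shows that access to them does not lower the infimum.

\item[(A2)] A continuous subsolution $f$ for $F^\kappa$, of polynomial growth and with $f_0\leq V$, satisfies $f\leq u^\kappa$. Indeed, $F^\kappa$ is continuous, independent of $x$ and uniformly Lipschitz in $H$. So for large $q$, then large $K$, and every $\delta>0$, the function $f-\delta e^{Kt}(1+|x|^2)^q$ is a subsolution. It lies below $u^\kappa$ on the parabolic boundary of every sufficiently large cylinder. Apply the parabolic comparison principle \cite[Thm.~8.2]{CIL} and let $\delta\to0$.

\item[(A3)] If continuous solutions $u^\kappa$ for continuous Hamiltonians $F^\kappa$ decrease to a locally bounded $u$, and $F^\kappa\downarrow F$, then $u$ is a viscosity solution for $F$. This is the stability of half-relaxed limits \cite[Sec.~6]{CIL}, since the relaxed limits are $u=u^*$ and $u_*$, and $F=F^*$ and $F_*$.
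\end{itemize}

\begin{thebibliography}{99}
\bibitem{AC} A.~Auffinger and W.-K.~Chen, \emph{The Parisi formula has a unique minimizer}, Commun. Math. Phys. \textbf{335} (2015).
\bibitem{Ball} K.~Ball, \emph{Volumes of sections of cubes and related problems}, Lecture Notes in Math. \textbf{1376}, Springer, 1989.
\bibitem{BG} N.~Barashkov and M.~Gubinelli, \emph{A variational method for $\Phi^4_3$}, Duke Math. J. \textbf{169} (2020).
\bibitem{BBD} R.~Bauerschmidt, T.~Bodineau and B.~Dagallier, \emph{Stochastic dynamics and the Polchinski equation: an introduction}, Probab. Surv. \textbf{21} (2024).
\bibitem{Ben} D.~Benedetti, \emph{Tropicalization and functional renormalization group}, arXiv:2612.06179.
\bibitem{BD} M.~Bou\'e and P.~Dupuis, \emph{A variational representation for certain functionals of Brownian motion}, Ann. Probab. \textbf{26} (1998).
\bibitem{CDP} W.-K.~Chen, N.~Dafnis and G.~Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math. \textbf{280} (2015).
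\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. \textbf{27} (1992).
\bibitem{EK} A.~Eichhorn and T.~Koslowski, \emph{Continuum limit in matrix models for quantum gravity from the Functional Renormalization Group}, arXiv:1309.1690.
\bibitem{EM} R.~Eldan and D.~Mikulincer, \emph{Stability of the Shannon--Stam inequality via the F\"ollmer process}, Probab. Theory Related Fields \textbf{177} (2020).
\bibitem{Fel} G.~Felder, \emph{Renormalization group in the local potential approximation}, Commun. Math. Phys. \textbf{111} (1987).
\bibitem{FS} W.~H.~Fleming and H.~M.~Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.
\bibitem{Gue} F.~Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Commun. Math. Phys. \textbf{233} (2003).
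\bibitem{Kad} L.~P.~Kadanoff, \emph{Variational principles and approximate renormalization group calculations}, Phys. Rev. Lett. \textbf{34} (1975).
\bibitem{Leh} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{49} (2013).
\bibitem{Lit1} D.~F.~Litim, \emph{Optimised renormalisation group flows}, arXiv:hep-th/0103195.
\bibitem{Lit2} D.~F.~Litim, \emph{Critical exponents from optimised renormalisation group flows}, arXiv:hep-th/0203006.
\bibitem{Mor} T.~R.~Morris, \emph{Equivalence of local potential approximations}, JHEP \textbf{07} (2005) 027.
\bibitem{Nua} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{Paw} J.~M.~Pawlowski, \emph{Aspects of the functional renormalisation group}, arXiv:hep-th/0512261.
\bibitem{PSSW} J.~M.~Pawlowski, M.~M.~Scherer, R.~Schmidt and S.~J.~Wetzel, \emph{Physics and the choice of regulators in functional renormalisation group flows}, arXiv:1512.03598.
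\bibitem{PS1} C.~I.~P\'erez-S\'anchez, \emph{On multimatrix models motivated by random noncommutative geometry I: the functional renormalization group as a flow in the free algebra}, arXiv:2007.10914.
\bibitem{PS2} C.~I.~P\'erez-S\'anchez, \emph{A ribbon graph derivation of the algebra of functional renormalization for random multi-matrices with multi-trace interactions}, arXiv:2111.02858.
\bibitem{Wet} C.~Wetterich, \emph{Exact evolution equation for the effective potential}, Phys. Lett. B \textbf{301} (1993).
\bibitem{ZSB} N.~Zorbach, J.~Stoll and J.~Braun, \emph{Optimization and stabilization of functional renormalization group flows}, arXiv:2401.12854.
\end{thebibliography}

\end{document}
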